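# Backpropagation in Tanh Networks Can Be Steered by Correct Examples and Need Not Be Locally Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the minimax property of LMS survives in a neural network. We consider fully connected tanh networks of any depth with at least three inputs, at least two units in the last hidden layer, and at least four in any other. For almost every true weight vector, we show that finitely many *correctly labelled* examples can take backpropagation from almost any network whose graph crosses the true one to almost any other such network. The starting point may be arbitrarily close to the true weights. We then show that, for almost every initial guess and under the usual bound on the learning rate, the neighbourhood in which the energy gain over $N$ steps stays below $1+\epsilon$ has radius of order $N^{-1/2}$. Over an infinite horizon, with independent identically distributed inputs of full support, the local gain is almost surely infinite. The local $H^\infty$ optimality theorem of Hassibi, Sayed and Kailath is therefore false under its stated excitation hypothesis.

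## 1 Introduction

An adaptive algorithm receives inputs $x_i$ and responses $d_i=h(x_i,w)+v_i$, and must predict each uncorrupted output $h(x_i,w)$ from earlier data. Its robustness can be measured by the largest ratio of prediction error energy to the energy of the disturbances, which comprise the $v_i$ and the error in the initial guess of $w$. Hassibi, Sayed and Kailath [1] proved that for linear models LMS keeps this ratio at most one, and that with exciting inputs no estimator does better. For nonlinear models they stated a local counterpart, with an outline of proof [1, Theorem 5]: if the gradients are persistently exciting, backpropagation keeps the ratio below $1+\epsilon$ for all sufficiently small disturbances.

Later positive results change the model, the estimator or the criterion. Rupp and Sayed [2] analysed perceptron training by the small gain theorem. Hassibi and Kailath [3] derived globally optimal estimators of infinite dimension. Azizan and Hassibi [4] proved a minimax property of stochastic mirror descent in which a Bregman divergence of the loss replaces the squared prediction error.

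On the negative side, Doron-Arad, Mehalel and Mossel [5] showed that on two bounded ReLU units every learner can be forced to incur a noise-free loss logarithmic in the input dimension. That bound is finite for each network and is not local. Shumailov et al. [6] showed, chiefly by experiment, that reordering clean data can corrupt training, because gradients of natural examples can approximate adversarial ones. Theirs is the closest precedent we know for the idea of steering.

In this paper we show that for generic tanh networks, subject to the width conditions above, steering can be exact, can start arbitrarily near the true weights, and needs neither noise nor model mismatch (Theorem 1). This cannot happen for LMS, whose noise-free weight error never increases. We also find the order of the radius in which backpropagation is nearly minimax over a finite horizon (Theorem 2), and we disprove the infinite-horizon statement for random inputs (Theorem 3). The linear results of [1], and its Theorem 4 on linearized errors, are not affected.

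The main step is to prove that the components of the gradient remain linearly independent on the *hypersurface* where two networks agree. Independence on the whole input space is classical for one hidden layer [7]. We obtain the stronger statement from Ax's theorem on the transcendence of exponentials [8].

## 2 Steering by Correct Examples

### 2.1 Formulation of the Problem

The inputs lie in an open ball $X\subset\mathbb R^p$ of any finite radius, with $p\ge3$. The network has $L\ge1$ hidden layers. The last has at least two units and every other has at least four. Put $t^0=x$ and let $t^\ell$ be the vector of activations in layer $\ell$. For a unit $\nu$ in that layer,

$$z_\nu=\alpha_\nu^Tt^{\ell-1}+\beta_\nu,\qquad t_\nu=\tanh z_\nu,\qquad h(x,w)=c^Tt^L+\beta_0 .$$

The vector $w\in\mathbb R^n$ lists all the parameters. The entries of $c$ and of the $\alpha_\nu$ are the *connection weights*. We write $g(x,w)=\partial h/\partial w$.

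Given $d_i=h(x_i,w)+v_i$ and estimates $w_i$, the prediction error and the residual are

$$e_i=h(x_i,w)-h(x_i,w_{i-1}),\qquad r_i=e_i+v_i .$$

Backpropagation with learning rate $\mu>0$ is the recursion

$$w_i=w_{i-1}+\mu r_i\,g(x_i,w_{i-1}).\tag{1}$$

**Definition 1 (Instantaneous-Gradient Algorithms)** *An instantaneous-gradient algorithm is a recursion $w_i=w_{i-1}+r_i\Psi(x_i,w_{i-1},r_i)$, where $\Psi$ is smooth and*

$$\Psi(x,a,0)=\rho(x,a)M(a)g(x,a),$$

*with $\rho>0$ and $M(a)$ symmetric positive definite.* ■

This covers (1) for every $\mu$, its normalized version, and stochastic mirror descent with a smooth strongly convex potential.

**Definition 2 (Generic Weights)** *A layered tanh network is called regular if the maps $q\mapsto\sum_{\nu\in\text{layer }\ell}q_\nu\alpha_\nu$ satisfy the following conditions.*

*(R1) For each $\ell$, the map is injective on every real plane spanned by two rational vectors.*

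*(R2) For $\ell\ge2$, the image of every nonzero rational vector has at least three nonzero entries.*

*A weight vector is called generic if its network is regular and no connection weight is zero.* ■

Only countably many proper algebraic sets are excluded, so almost every $w$ is generic.

**Problem 1 (Noise-Free Reachability)** *Fix the true weights $w$ and let $v=0$. Between which weight vectors can the algorithm be moved by the choice of inputs alone?* ■

### 2.2 Main Result

Let $F_a(x)=h(x,w)-h(x,a)$, and let

$$\Omega=\{a\in\mathbb R^n:\ F_a\text{ takes both signs on }X\}$$

be the open set of networks that cross the true one.

**Theorem 1 (Steering)** *Let $w$ be generic. There is an open set $G\subset\Omega$, of full measure in $\Omega$ and with $w$ in its closure, that has the following property. For every instantaneous-gradient algorithm, all $a,b\in G$ and every $\eta>0$, some finite sequence of inputs in $X$, with $v=0$, takes the algorithm from $a$ exactly to $b$ with $\sum_ie_i^2<\eta$.* ■

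Membership in $\Omega$ is a mild restriction. We shall see that almost every choice of the other parameters lies in $\Omega$ for an interval of values of $\beta_0$. Thus nearly any set of connection weights can be taught using correct examples, each of which the network already predicts almost perfectly.

Going from $a$ to some $b\ne a$ and back, and repeating, gives a periodic input sequence with $\sum e_i^2=\infty$. This occurs with $v=0$ and with $|w-a|$ as small as we please.

The idea is to use inputs near the hypersurface $F_a=0$. By moving slightly to either side of it we can produce a small error of either sign, and hence move the weights along $\pm g(x,a)$. In a linear model all these gradients are orthogonal to $w-a$, so such moves cannot lead away from $w$. In a network they span all of $\mathbb R^n$.

### 2.3 Independence on a Hypersurface

By a *hypersurface* we mean the image of a ball in $\mathbb R^{p-1}$ under an analytic embedding. We use the following case of [8, Theorem 3].

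**Ax's theorem.** *Let $f_1,\dots,f_m$ be real-analytic on a connected open set, and suppose no nontrivial rational linear combination of them is constant. Then the field $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree over $\mathbb R$ at least $m$ plus the generic rank of the Jacobian of $(f_1,\dots,f_m)$.*

We write $T_\nu$ for an indeterminate standing for $t_\nu$. Call a nonconstant polynomial $R$ in the $T_\nu$ *admissible* if $1-R^2$ has a nonconstant factor coprime to every $1\pm T_\nu$. This property persists when the coefficient field is enlarged. An affine $R$ involving at least two variables is admissible, with factor $1+R$.

**Lemma 1 (Algebraic Independence)** *Consider a regular network with at least two units in each hidden layer, and let $*$ be a unit of the last layer. Suppose that on a hypersurface $Z$ the activation $t_*$ equals an admissible real polynomial in the other activations of that layer. Then $x_1,\dots,x_p$ and all the $t_\nu$ with $\nu\ne*$ are algebraically independent over $\mathbb R$ as functions on $Z$.*

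**Proof of Lemma 1:** All functions are restricted to $Z$. A *relation* is a rational vector $q$ for which $\sum q_\nu z_\nu$ is constant. Let $m_j$ be the number of units in layers $1,\dots,j$, and let $D_j$ be the dimension of the space of relations supported there. Let $K_j$ be the field generated over $\mathbb R$ by the entries of $x,t^1,\dots,t^j$. We first show that

$$\operatorname{trdeg}K_j\ \ge\ p+m_j-1-D_j,\qquad 0\le j\le L.\tag{2}$$

Choose $m_j-D_j$ of the functions $2z_\nu$ in these layers that are rationally independent modulo constants, and let $k$ be the rank of their Jacobian. Since $e^{2z_\nu}=(1+t_\nu)/(1-t_\nu)$, they and their exponentials generate a subfield $K'\subset K_j$. By Ax's theorem, $\operatorname{trdeg}K'\ge m_j-D_j+k$.

Over the field of meromorphic functions on $Z$, the differentials of elements of $K'$ span a space of dimension $k$. Those of $K_j$ span one of dimension $p-1$, since $K_j$ contains the coordinates. Adjoining one element raises this dimension by at most one, and an algebraic extension does not raise it. Hence $\operatorname{trdeg}(K_j/K')\ge p-1-k$, which gives (2).

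The $p+m_L-1$ functions in the statement generate $K_L$. By (2) it therefore suffices to prove $D_L=0$. Suppose otherwise, and let $\ell$ be least with $D_\ell>0$.

A relation $q$ whose highest layer is $j$ gives an affine equation among the generators of $K_{j-1}$. The coefficient vector of $t^{j-1}$ in this equation is $\sum_{\nu\in\text{layer }j}q_\nu\alpha_\nu$, which is nonzero by (R1).

If $D_\ell\ge2$, then two relations have independent parts in layer $\ell$, because $D_{\ell-1}=0$. By (R1) their equations have independent linear parts, contradicting (2) for $j=\ell-1$. Thus $D_\ell=1$, and the one equation together with (2) gives

$$\operatorname{trdeg}K_{\ell-1}=p+m_{\ell-1}-1 .\tag{3}$$

Scale this relation $q$ to have integer entries. Exponentiating $2\sum q_\nu z_\nu$ yields

$$\prod_{\nu\in\text{layer }\ell}\left(\frac{1+t_\nu}{1-t_\nu}\right)^{q_\nu}\in K_{\ell-1}.\tag{4}$$

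Let $j\ge\ell$ be greatest with $D_j=1$, and consider the $m'=m_j-m_{\ell-1}$ activations in layers $\ell,\dots,j$. One of them is an admissible polynomial $R$, over $K_{\ell-1}$, in the others. If $j=L$, this is the hypothesis. If $j<L$, there is a relation with highest layer $j+1$. By (R2) its affine equation involves at least three activations of layer $j$, and we solve for one of them.

By (2) and (3), $\operatorname{trdeg}(K_j/K_{\ell-1})\ge m'-1$. The remaining $m'-1$ activations are therefore algebraically independent over $K_{\ell-1}$. After substitution of $R$, (4) says that a certain rational function of independent variables is constant.

This contradicts unique factorization. If the eliminated activation occurs in (4) with nonzero exponent, admissibility gives an irreducible polynomial that divides exactly one of $1\pm R$ and no other factor. If it does not, take any $\nu$ in layer $\ell$ with $q_\nu\ne0$. Then nothing cancels $1+T_\nu$. ■

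Next, fix weights $a$ and a direction $u\in\mathbb R^n$ with components $\dot\alpha_\nu,\dot\beta_\nu,\dot c,\dot\beta_0$. The chain rule expresses $u^Tg(x,a)$ as the value at $(x,t)$ of a polynomial $P_u$. With $T^0$ standing for $x$ and $\dot T^0=0$, it is given by

$$\dot Z_\nu=\dot\beta_\nu+\dot\alpha_\nu^TT^{\ell-1}+\alpha_\nu^T\dot T^{\ell-1},\qquad \dot T_\nu=(1-T_\nu^2)\dot Z_\nu,$$

$$P_u=\dot\beta_0+\sum_{\nu\in\text{layer }L}\left[\dot c_\nu T_\nu+c_\nu(1-T_\nu^2)\dot Z_\nu\right].\tag{5}$$

Each $\dot Z_\nu$ involves only variables from layers before that of $\nu$.

**Lemma 2 (Formal Gradients)** *If $P_u=0$, then $\dot c=0$. If, in addition, every hidden unit has a nonzero outgoing weight, then $u=0$.*

**Proof of Lemma 2:** Regard (5) as a polynomial in $T^L$. Its linear terms give $\dot c=0$, its quadratic terms give $c_\nu\dot Z_\nu=0$, and then $\dot\beta_0=0$. Under the additional hypothesis, $\dot Z_\nu=0$ throughout layer $L$. Each $\dot Z_\nu$ has the form (5) relative to the preceding layer, so the argument descends. In the first layer, $\dot Z_\nu=\dot\beta_\nu+\dot\alpha_\nu^TT^0=0$ finishes the proof. ■

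Now fix a generic $w$. Place the networks with weights $a$ and $w$ side by side, with common inputs and no cross connections. Let $E$ be the set of $a$ for which this joint network is not regular, or for which two connection weights of $a$ vanish. The biases play no part in the definition of $E$.

**Lemma 3 (The Exceptional Set)** *The set $E$ has measure zero. Removing it from a connected open set leaves a path-connected set.*

**Proof of Lemma 3:** We show that $E$ lies in a countable union of algebraic sets of codimension at least two. This is clear for the vanishing of two weights.

In layers $\ell\ge2$ the joint map of Definition 2 is block diagonal, so it satisfies (R1) and (R2) when both blocks do. For the block of $a$, a failure of (R2) at a given $q$ makes at least two entries of the image vanish, since there are at least four entries. A failure of (R1) on a given plane makes two freely varying vectors, of dimension at least four, dependent. Both conditions have codimension at least two.

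In the first layer, project the given rational plane onto the coordinates belonging to $a$.

- If the projection has rank two, the images of two basis vectors vary freely with $a$.
- If it has rank one, choose a rational basis with one vector supported on the units of $w$. The image of that vector is fixed and nonzero, and the other image varies freely.
- If it has rank zero, (R1) holds because $w$ is generic.

In the first two cases dependence has codimension $p-1\ge2$.

It follows that the union of the lines joining a fixed point outside $E$ to points of $E$ has measure zero. Two points outside $E$ in a ball can therefore be joined in that ball by two segments that avoid $E$. Chaining balls proves the lemma. ■

**Lemma 4 (The Agreement Set)** *For $a\in\Omega\setminus E$ there is a hypersurface $Z\subset X$ on which $F_a=0$ and $\nabla_xF_a\ne0$, and on which $u^Tg(\cdot,a)$ vanishes identically only if $P_u=0$.*

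**Proof of Lemma 4:** At each zero of the analytic function $F_a$, some derivative of $F_a$, possibly of order zero, vanishes and has nonzero gradient. The zero set is therefore covered by countably many hypersurfaces in $X$. Since $F_a$ changes sign, the zero set has positive $(p-1)$-dimensional measure. Hence $F_a$ vanishes on a subset of positive measure of one such hypersurface $Z$, and so on all of $Z$.

Let $*$ be a last-layer unit of the true network. On $Z$ the equation $F_a=0$ expresses $t_*$ as an affine function $R$ of the other last-layer activations of the joint network. At least two of these occur, one from each network. By Lemma 1, $x$ and all activations other than $t_*$ are algebraically independent on $Z$. These include every variable of $P_u$, which proves the last assertion.

Finally, $\nabla_xF_a=\sum\pm c_\nu(1-t_\nu^2)\nabla_xz_\nu$, where the sum runs over the last layer of the joint network and each $\nabla_xz_\nu$ is polynomial in earlier activations. Substitute $t_*=R$. The coefficient of the product of two distinct variables of $R$ is a nonzero multiple of $\nabla_xz_*$. If $\nabla_xF_a$ vanished on all of $Z$, this coefficient would vanish and $t_*=R$ would be constant on $Z$, contrary to independence. We may thus shrink $Z$ so that $\nabla_xF_a\ne0$. Independence persists by analyticity. ■

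### 2.4 Proof of Theorem 1

Let $G$ consist of those $a$ for which there are $\xi_1,\dots,\xi_n\in X$ such that $F_a(\xi_j)=0$, $\nabla_xF_a(\xi_j)\ne0$, and the vectors $g(\xi_j,a)$ form a basis. Then $G\subset\Omega$, and $G$ is open by the implicit function theorem.

If $a\notin E$ has nonzero output weights, every hidden unit has a nonzero outgoing weight. By Lemmas 2 and 4, every such $a\in\Omega$ lies in $G$. Thus $G$ has full measure in $\Omega$.

Let $\mathcal C(a,b)$ be the infimum of $\sum e_i^2$ over finite noise-free runs from $a$ to $b$, with $\mathcal C=\infty$ if there is none. It satisfies the triangle inequality. We must show that it vanishes on $G\times G$.

*Step 1: local steering.* Let $a\in G$. For $a'$ near $a$ and small $e$, there are smooth functions $\xi_j(a',e)$, extending $\xi_j$, with $F_{a'}(\xi_j(a',e))=e$. Presenting this input produces the error $e$ and moves the weights to

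$$S_j^e(a')=a'+e\,\Psi(\xi_j(a',e),a',e).\tag{6}$$

The composition $S_n^{e_n}\circ\dots\circ S_1^{e_1}(a')$ equals $a'$ when all $e_j=0$. Its Jacobian in $(e_1,\dots,e_n)$ at $(a,0)$ has columns $\Psi(\xi_j,a,0)$ and is invertible.

By the implicit function theorem, there is a ball about $a$ in which any $a'$ can be moved to any $a''$ in $n$ steps, with error energy at most $C|a'-a''|^2$. Dividing the segment from $a'$ to $a''$ into $k$ equal pieces divides this bound by $k$. Thus $\mathcal C=0$ on the ball, and hence on each connected component of $G$.

*Step 2: changing the sign of an output weight.* Let $a\in\Omega\setminus E$ have $c_\nu=0$. Take a ball $B\subset\Omega$ about $a$ on which the other output weights are nonzero, and let $B^\pm$ be its two halves $\pm c_\nu>0$. The hyperplane $c_\nu=0$ misses $G$, since $\partial h/\partial\beta_\nu=0$ there. Each set $G\cap B^\pm$ is connected, because it contains the dense connected set $B^\pm\setminus E$.

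Let $\mathbf 1_\nu$ be the coordinate vector of $c_\nu$, and put $u=M(a)\mathbf 1_\nu$. Then $\dot c_\nu>0$, so $P_u\ne0$ by Lemma 2. Lemma 4 gives a point $\xi$ with $F_a(\xi)=0$, $\nabla_xF_a(\xi)\ne0$ and $\mathbf 1_\nu^T\Psi(\xi,a,0)\ne0$.

Define $S^e$ from $\xi$ as in (6). For small $e$ of the appropriate sign, $S^e(a)\in B^+$ and $S^e$ is a local diffeomorphism at $a$. It therefore maps a nonempty open subset of $B^-$ onto an open subset of $B^+$. Since $G$ is open and dense in $B$, some point of $G\cap B^-$ is sent into $G\cap B^+$, at cost $e^2$. Letting $e\to0$, and arguing likewise in the other direction, we find that $\mathcal C=0$ on $G\cap B$.

*Step 3: connectedness of $\Omega$.* Write $a=(\theta,\beta_0)$ and $F_a=f_\theta-\beta_0$. The fibre of $\Omega$ over $\theta$ is the interval $(\inf_Xf_\theta,\sup_Xf_\theta)$.

Write $E=E'\times\mathbb R$. For $\theta\notin E'$ the fibre is nonempty. Otherwise $F_a\equiv0$ for some $\beta_0$, and Lemma 1 would apply, as in Lemma 4, to a piece of a hyperplane. But the coordinates are algebraically dependent on a hyperplane.

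The projection of $\Omega$ thus contains the dense connected complement of $E'$, and is connected. An open set with connected projection and connected fibres is connected. Moreover, as $\theta\notin E'$ tends to the corresponding part of $w$, the fibre shrinks to the output bias of $w$. Hence $w\in\overline\Omega=\overline G$.

*Step 4: conclusion.* By Steps 1 and 2, each point of $\Omega\setminus E$ is the centre of a ball $B\subset\Omega$ such that $\mathcal C=0$ on $G\cap B$. By Step 3 and Lemma 3, any two points of $G\setminus E$ are joined by a path in $\Omega\setminus E$. Cover the path by a finite chain of such balls. Their overlaps meet $G$, so $\mathcal C=0$ between the endpoints. Step 1 extends this to all of $G$. ■

## 3 Local Minimax Adaptive Filtering

We now consider backpropagation (1) with a fixed initial guess $w_{-1}=w^\circ$, and write

$$\mathcal E=\mu^{-1}|w-w^\circ|^2+\|v\|_2^2$$

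for the disturbance energy. With $g_i=g(x_i,w_{i-1})$, the hypotheses of [1, Theorem 5] are

$$\mu\sup_i|g_i|^2<1,\qquad \sum_i(u^Tg_i)^2=\infty\quad\text{for all }u\ne0.\tag{7}$$

Its conclusion is that $\|e\|_2^2<(1+\epsilon)\mathcal E$ whenever $|w-w^\circ|$ and $\sup_i|v_i|$ are small enough. How small may depend on the input sequence. A counterexample must therefore use one input sequence for all neighbourhoods, which Theorem 1 does not yet provide.

### 3.1 Example

For general smooth models the difficulty is visible with one weight. Let $h_i(w)=w$ when $i$ is a perfect square, and $h_i(w)=1-\cos w$ otherwise. Take $w^\circ=0$ and $\mu<1$. The first and second derivatives are bounded, and (7) holds along every run.

Let $w\ne0$ be small. Put $v_i=-w$ at the first $k$ squares and $v_i=0$ elsewhere. The estimate stays at zero until time $k^2$, since at each step either the residual or the gradient vanishes. Therefore

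$$\frac{\|e\|_2^2}{\mathcal E}\ge\frac{(k^2-k)(1-\cos w)^2}{(k+\mu^{-1})w^2}\longrightarrow\infty\qquad(k\to\infty).$$

The outline in [1] passes from asymptotic stability of a linearized time-varying system to finite local gain of the nonlinear one. That step needs stability that is uniform in time, which (7) does not supply.

This example relies on vanishing gradients and increasingly rare excitation. In a network neither is needed.

### 3.2 Main Results

For the networks of Section 2.1, assume that $w^\circ$ is generic and that

$$\mu\sup_{x\in X}|g(x,w^\circ)|^2<1.\tag{8}$$

Let $\Gamma_N(\delta)$ be the supremum of $\sum_{i<N}e_i^2/\mathcal E$ over all inputs in $X$ and all $(w,v)$ with $0<\mathcal E\le\delta^2$.

**Theorem 2 (Sharp Radius)** *There is a constant $C$, depending on the architecture, $X$, $w^\circ$ and $\mu$, such that*

$$\Gamma_N(\delta)\le1+CN\delta^2\qquad\text{if }N\delta^2\le1/C,$$

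$$\Gamma_N(\delta)\ge N\delta^2/C\qquad\text{if }\delta\le1/C\text{ and }N\ge2n.$$

■

Thus for each fixed $\epsilon>0$ and large $N$, the largest radius in which the gain is at most $1+\epsilon$ is of order $N^{-1/2}$.

**Theorem 3 (Infinite Local Gain)** *There is a set $S\subset X$ of at most $2n$ patterns with the following property. Draw the $x_i$ independently from any one distribution on $X$ whose support contains $S$. Then, almost surely, for every $\delta>0$,*

$$\sup_{0<\mathcal E\le\delta^2}\frac{\|e\|_2^2}{\mathcal E}=\infty .$$

*This remains true if the supremum is restricted to finitely supported $v$, and to runs that satisfy (7) and stay within $\delta$ of $w^\circ$.* ■

The theorem covers sampling from a finite training set containing $S$, as well as sampling from any positive density on $X$. Since the runs stay near $w^\circ$, the global bounds on derivatives assumed in [1] can be arranged by modifying $h$ outside a ball.

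Both lower bounds come from a cycle of backpropagation at distance $O(s)$ from the true weights, on which the errors have size of order $s^2$. Reaching the cycle costs energy $O(s^2)$, and remaining on it costs nothing. We first find its input patterns. Below, $\nabla^2h$ is the Hessian in the weights.

**Lemma 5 (A Fold)** *There are $\xi_1,\dots,\xi_n\in X$ such that the matrix $J$ with rows $g(\xi_j,w^\circ)^T$ has rank $n-1$, and vectors $u,\lambda$ with*

$$Ju=0,\qquad J^T\lambda=0,\qquad \lambda^T\kappa>0,\qquad\text{where }\kappa_j=u^T\nabla^2h(\xi_j,w^\circ)u .$$

*There are also $\pi_1,\dots,\pi_n\in X$ for which the vectors $g(\pi_j,w^\circ)$ form a basis.*

**Proof of Lemma 5:** Label two units of the last layer 1 and 2, and put $f=c_1(1-t_1^2)+t_2$. On a level set $f=f^\circ$ we have $t_2=R(t_1)$, where $R(T_1)=f^\circ-c_1(1-T_1^2)$. The polynomials $1\pm R$ are even quadratics and cannot both vanish at $T_1=1$, so $R$ is admissible.

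In particular $f$ is not constant on $X$, since otherwise Lemma 1 would apply to a piece of a hyperplane. Choose a hypersurface $Z\subset X$ in a level set $f=f^\circ$.

Let $u$ have components $\dot\beta_1=1$, $\dot c_2=1$, $\dot\beta_0=-f^\circ$, and all others zero. Then

$$u^Tg=f-f^\circ,\qquad u^T\nabla^2h\,u=-2c_1t_1(1-t_1^2).$$

Suppose that $u'^Tg+\sigma\,u^T\nabla^2h\,u$ vanishes on $Z$, for some $u'\in\mathbb R^n$ and $\sigma\in\mathbb R$. By Lemma 1, the polynomial $P_{u'}-2\sigma c_1T_1(1-T_1^2)$ becomes zero on substituting $T_2=R(T_1)$.

Use (5) for $P_{u'}$. The coefficient of $T_1^3$ gives $\sigma=0$, and that of $T_1^4$ gives $\dot Z_2=0$. Let $k$ be the $c_2$-component of $u'$. Then $P_{u'-ku}$ does not contain $T_2$ and vanishes under the substitution, so it is the zero polynomial. By Lemma 2, $u'=ku$.

The vectors $(g,\,u^T\nabla^2h\,u)$ for $x\in Z$ therefore span $u^\perp\times\mathbb R$. Choose $\xi_1,\dots,\xi_n\in Z$ giving a basis. Then $J$ has rank $n-1$ and $[J\ \ \kappa]$ has rank $n$, which yields $\lambda$.

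Finally, the gradients on $Z$ span $u^\perp$, while $u^Tg$ is not identically zero on $X$. This yields the $\pi_j$. ■

**Lemma 6 (Noise-Free Cycles)** *For all small $s>0$ there are $w(s)=w^\circ+O(s)$, different from $w^\circ$, and $a_s=w^\circ+O(s^2)$ with the following property. With true weights $w(s)$ and $v=0$, the inputs $\xi_1,\dots,\xi_n$ take backpropagation from $a_s$ back to $a_s$. The iterates stay within $O(s^2)$ of $w^\circ$, and the error energy is at least $|\lambda|^2s^4/2$.*

**Proof of Lemma 6:** We first construct a cycle with prescribed residuals $\tau\varepsilon_j$, and then find true weights that produce them. Define

$$a^0=a,\qquad a^j=a^{j-1}+\mu\tau\varepsilon_j\,g(\xi_j,a^{j-1}),\qquad \Theta(a,\varepsilon,\tau)=\sum_j\varepsilon_j\,g(\xi_j,a^{j-1}).$$

Then $a^n-a^0=\mu\tau\Theta$, and $\Theta(w^\circ,\lambda,0)=J^T\lambda=0$.

At this point the derivative of $\Theta$ in $\varepsilon$ is $J^T$, with range $u^\perp$. Its derivative in $a$ along $u$ has inner product $\lambda^T\kappa\ne0$ with $u$. The derivative in $(a,\varepsilon)$ is thus surjective. Hence there are smooth curves $a(\tau)$ and $\varepsilon(\tau)$, starting at $w^\circ$ and $\lambda$, on which $\Theta=0$.

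The responses that produce this cycle are $d_j(\tau)=h(\xi_j,a^{j-1})+\tau\varepsilon_j(\tau)$. Writing $g_j^\circ=g(\xi_j,w^\circ)$, we have

$$d_j'(0)=\lambda_j+g_j^{\circ T}\Big(a'(0)+\mu\sum_{k<j}\lambda_kg_k^\circ\Big).$$

Since $\sum_j\lambda_jg_j^\circ=0$, condition (8) gives

$$\lambda^Td'(0)=\sum_j\lambda_j^2\left(1-\tfrac12\mu|g_j^\circ|^2\right)>0.\tag{9}$$

Let $H(w)=(h(\xi_j,w))_{j=1}^n$. For $\zeta\in\mathbb R$ and $y\in u^\perp$, consider

$$s^{-2}\left[H(w^\circ+s\zeta u+s^2y)-d(s^2)\right].\tag{10}$$

Because $d(0)=H(w^\circ)$ and $Ju=0$, this extends smoothly to $s=0$, with value $Jy+\frac12\zeta^2\kappa-d'(0)$.

By (9) we can choose $\zeta>0$ so that this value is orthogonal to $\lambda$. Since $J$ has range $\lambda^\perp$, we can then choose $y$ to make it zero. The derivative in $(\zeta,y)$ at this solution is invertible, because $\zeta\kappa\notin\lambda^\perp$. So (10) has a zero $(\zeta(s),y(s))$ for all small $s$.

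Take $w(s)=w^\circ+s\zeta(s)u+s^2y(s)$ and $a_s=a(s^2)$. The vector of errors on the cycle is $s^2\varepsilon(s^2)$, and $\varepsilon(s^2)\to\lambda$. ■

We also need a way to reach the cycle. Suppose $n$ consecutive inputs lie in small fixed neighbourhoods of $\pi_1,\dots,\pi_n$. At zero residuals and weights near $w^\circ$, the Jacobian of the final weights with respect to the $n$ residuals is invertible. By the implicit function theorem, any $a'$ near $w^\circ$ can be moved to any $a''$ near $w^\circ$ by residuals of size $O(|a'-a''|)$. These residuals are produced by the disturbances $v_i=r_i-e_i$.

We call this a *transfer*. If $a'$, $a''$ and $w$ are within $O(s)$ of $w^\circ$, a transfer uses disturbance energy $O(s^2)$ and keeps the iterates within $O(s)$ of $w^\circ$.

**Proof of Theorem 2:** For the lower bound, take $w=w(s)$, transfer from $w^\circ$ to $a_s$, and repeat the cycle. Then $0<\mathcal E\le C_1s^2$. For $N\ge2n$, at least $N/(3n)$ cycles are completed, so the ratio is at least $N|\lambda|^2s^2/(6nC_1)$. Choose $s^2=\delta^2/C_1$.

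For the upper bound, use (8) to choose $\eta>0$, $B$, and a ball about $w^\circ$ on which $\mu|g|^2\le1-\eta$ and $\|\nabla^2h\|\le B$ for all $x\in X$. Put $y_i=w-w_{i-1}$. While $w$ and $w_{i-1}$ lie in the ball, $g_i^Ty_i=e_i-\omega_i$ with $|\omega_i|\le B|y_i|^2/2$. Hence

$$\mu^{-1}\left(|y_{i+1}|^2-|y_i|^2\right)\le-2r_i(e_i-\omega_i)+(1-\eta)r_i^2\le v_i^2-e_i^2+\omega_i^2/\eta.\tag{11}$$

Suppose $|y_i|^2\le2\mu\mathcal E$ for all $i<k$, where $k\le N$. For small $\delta$ this keeps $w$ and these iterates in the ball. Summing (11) gives

$$\mu^{-1}|y_k|^2+\sum_{i<k}e_i^2\le\mathcal E\left(1+B^2\mu^2N\delta^2/\eta\right).$$

If $N\delta^2$ is small enough, the right side is at most $2\mathcal E$. The supposition therefore holds by induction, and $k=N$ gives the result. ■

**Proof of Theorem 3:** Let $S$ consist of the $\xi_j$ and the $\pi_j$, and write $\xi$ and $\pi$ for the two words of length $n$. Almost surely, every finite word over $S$ occurs infinitely often in the input sequence, to within any prescribed accuracy. Fix such a sequence, and fix a time $i_0$ at which $\pi$ begins accurately enough for a transfer.

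Take $w=w(s)$ and a positive integer $k$. Construct the disturbance as follows.

1. Before time $i_0$, put $v_i=-e_i$, so that the weights stay at $w^\circ$. Then transfer to $w$.
2. Wait, with $v=0$ and the weights at $w$, for a sufficiently accurate occurrence of the word $\pi\,\xi^k\,\pi$.
3. Use the first $\pi$ to transfer to $a_s$. Put $v=0$ during $\xi^k$. Use the last $\pi$ to transfer back to $w$, and put $v=0$ thereafter.

The accuracy in the second stage may depend on $s$ and $k$. By Lemma 6 and continuity, it can be chosen so that the error energy during $\xi^k$ is at least $k|\lambda|^2s^4/4$, and the iterates there stay within $s$ of the exact cycle.

Thus $0<\mathcal E\le C_2s^2$ and all iterates lie within $C_2s$ of $w^\circ$, where $C_2$ depends on $i_0$ but not on $s$ or $k$. Fix $s$ small enough for the given $\delta$, and let $k\to\infty$. The ratio tends to infinity.

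For small $s$, the first condition in (7) follows from (8). For the second, note that the weights eventually equal $w$, that the vectors $g(\pi_j,w)$ form a basis, and that every neighbourhood of each $\pi_j$ is visited infinitely often. ■

Combining transfers with Theorem 1 shows that the effect of a small disturbance need not remain local.

**Corollary 1** *Let $w=w^\circ$ be generic, and let the inputs be independent and identically distributed with full support in $X$. Almost surely, for every $b\in\Omega$ and $\delta>0$, some disturbance with at most $n$ nonzero terms and $\|v\|_2<\delta$ brings backpropagation within $\delta$ of $b$.* ■

**Proof of Corollary 1:** Choose $a\in G$ close to $w$ and $b'\in G$ close to $b$. Almost surely, every finite word over $X$ occurs to within any accuracy. Wait with $v=0$ for an accurate occurrence of $\pi$ followed by a word that steers $a$ to $b'$. Use $\pi$ to transfer from $w$ to $a$, and put $v=0$ afterwards. Continuity completes the proof. ■

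### 3.3 Further Remarks

The infinite gain is due to the algorithm. On the same networks, and under (8), another predictor has the local bound claimed in [1], for all inputs in $X$ and disturbances $v$ of any size. The construction is in the spirit of the infinite-dimensional estimators of [3].

Expand $h(x,w)=\sum_kh_k(x)(w-w^\circ)^k$ over multi-indices $k$. By Cauchy's estimates there is $\varrho>0$ with $|h_k(x)|\le C\varrho^{-|k|}$ on $X$. Put $\sigma_k=1$ for $|k|=1$ and $\sigma_k=\eta(\varrho/2)^{|k|}$ for $|k|\ge2$. For $|k|\ge1$ define

$$\phi_k(x)=\sigma_kh_k(x),\qquad \vartheta_k=(w-w^\circ)^k/\sigma_k .$$

For $|w-w^\circ|\le\varrho/4$ this gives the linear model $h(x,w)-h(x,w^\circ)=\langle\phi(x),\vartheta\rangle$ in $\ell^2$, with

$$\|\vartheta\|^2\le|w-w^\circ|^2+C'|w-w^\circ|^4 .$$

For small $\eta$, (8) gives $\mu\sup_X\|\phi\|^2<1$. Run LMS on this model from zero. Inequality (11), with $\omega_i=0$, shows that its prediction errors satisfy

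$$\|e\|_2^2\le\mu^{-1}\|\vartheta\|^2+\|v\|_2^2\le\left(1+C'|w-w^\circ|^2\right)\mathcal E .$$

## 4 Discussion and Conclusion

For the generic tanh networks considered here, the energy inequality of LMS carries over to backpropagation for a number of steps proportional to the reciprocal of the disturbance energy. In the worst case it carries over no longer. Given enough steps, correctly labelled examples can move the weights almost anywhere among the networks that cross the true one. Normalizing the step or using a smooth strongly convex mirror potential does not prevent this.

These are worst-case statements. The disturbances in Theorem 3 are chosen with knowledge of the input sequence, as the $H^\infty$ criterion permits, and the waiting times may be very long. Our results do not contradict local optimality under the stronger assumption that every window of a fixed length is uniformly exciting. We have not bounded the length of the sequences in Theorem 1, and we have not treated momentum or piecewise linear activations.
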